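# A Short Proof of the Regret Lower Bound for Infinite-Armed Bandits with Bernoulli Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bandit with infinitely many Bernoulli arms, whose mean rewards are i.i.d. and satisfy $P(\theta>u)\sim\alpha(1-u)^\beta$ as $u\to1^-$, for some $\alpha,\beta>0$. Bonald and Proutière showed that any algorithm with known time horizon $n$ has an expected number of failures of at least $(1-o(1))\left(\frac{\beta+1}{\alpha}\right)^{\frac1{\beta+1}}n^{\frac\beta{\beta+1}}$. We give a short, self-contained proof of this theorem under the same assumptions. The proof treats one arm at a time, and compares the actual run of the algorithm with the run in which that arm never fails. It also gives a lower bound for finite horizons.

## 1 Introduction

A player has $n$ rounds and an unlimited supply of Bernoulli arms with unknown, random parameters. The regret is the number of failures. Bonald and Proutière [3] found the exact asymptotics of the smallest expected regret when the distribution of the parameters has a power-law tail at 1. This note concerns their lower bound, Theorem 2 of the supplementary material of [3]. Their two-target algorithms show that its constant cannot be improved.

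**Related work.** The bound $\sqrt{2n}$ for the uniform distribution goes back to Berry et al. [2]. Lower bounds of order $n^{\beta/(\beta+1)}$, without the sharp constant, appear in Wang, Audibert and Munos [8] and in Bayati et al. [1].

The proof in [3] gives the player an oracle that discloses the parameter of an arm at its first failure, and then solves the resulting Markov decision problem. This requires locating a sequence of thresholds, proving that they are eventually monotone, and an induction on Bellman's equation. The length of the exploration phase is then estimated, with three cases according to the value of $\beta$.

Chan and Hu [5, Lemma 2] extend the bound to more general rewards, assuming a prior density with power-law behaviour. Their analysis also relies on an idealized problem in which the mean of an arm is disclosed at its first loss. We borrow from them the expression of the bound as $n\lambda_n$, where $\lambda_n$ solves $nE\big((\theta-1+\lambda_n)^+\big)=1$ [5, Lemma 1].

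**Our contribution.** We allow $\lambda$ failures per round and show that, for a suitable $\lambda$, no arm stays below this allowance in expectation, however it is played. Summing over the arms gives an expected regret of at least $n\lambda$.

Separating the arms by putting a price on each round is a classical idea. See Bradt, Johnson and Karlin [4] for the comparison with a known arm, Weber [9] for fair charges, and Whittle [10] and Hu and Frazier [6] for Lagrangian relaxation. Our addition is the single-arm estimate of Lemma 1. It applies directly to every algorithm, including those that leave an arm before its first failure or return to old arms. We therefore need no oracle, no description of an optimal policy and no estimate of the exploration time, and all $\beta>0$ are treated together.

## 2 Model

The arms $k=1,2,\ldots$ have i.i.d. parameters $\theta_k\in[0,1]$. Let $F(u)=P(\theta_1>u)$, and let $p_k=1-\theta_k$ be the failure probability of arm $k$. We write $x^+=\max(x,0)$.

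As is standard [7], we draw all rewards in advance. Given the parameters, the variables $Y_{k,j}$, $k,j\ge1$, are independent, and $Y_{k,j}$ is Bernoulli with mean $\theta_k$. The $j$-th play of arm $k$ returns $Y_{k,j}$, and a reward 0 is called a failure.

At time $t=1,\ldots,n$, the algorithm selects an arm $I_t$ and receives a reward $X_t$. The choice of $I_t$ is a measurable function of the past choices and rewards, and of a random seed that is independent of the arms. This function may depend on $n$ and $F$. The regret is
$$R_n=\sum_{t=1}^n(1-X_t).$$

Let $T_k$ be the number of plays of arm $k$. Given the parameters, the seed and the past, round $t$ is a failure with probability $p_{I_t}$. Hence $E(R_n)=\sum_kE(p_kT_k)$. Since $\sum_kT_k=n$, we get for all $\lambda>0$:
$$E(R_n)-n\lambda=\sum_{k\ge1}E\big((p_k-\lambda)T_k\big),\tag{1}$$
where the series converges absolutely.

## 3 Preliminary result

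The following lemma holds for any distribution of the parameters. It says that an algorithm cannot play an arm often when it is good without also playing it when it is bad.

**Lemma 1** *Let $n\ge1$, $\lambda>0$ and $h=\lambda+\frac1n$. For any algorithm and any arm $k$, there is a constant $q_k\ge0$ such that, almost surely,*
$$E(T_k\mid p_k)\ge\frac{q_k}{p_k+h},\qquad\text{and}\qquad E(T_k\mid p_k)\le nq_k\ \text{ if }p_k\le\lambda.$$

*Proof.* Write $T=T_k$ and $p=p_k$. Consider a second run of the algorithm, with the same seed and the same reward sequences for the other arms, in which every reward of arm $k$ is replaced by 1. Let $S$ be the number of plays of arm $k$ in this run. Since $S$ is a function of the seed and the other arms, it is independent of $(p,Y_{k,1},Y_{k,2},\ldots)$. We set
$$Q=\min(1,hS),\qquad q_k=E(Q).$$

Let $L=\inf\{j:Y_{k,j}=0\}$. The two runs make the same choices up to and including the $L$-th play of arm $k$, if there is one. Thus $T=S$ if $L>S$, and $L\le T\le n$ otherwise. In both cases,
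$$\min(L,S)\le T\le S+n1_{\{L\le S\}}.\tag{2}$$

The first inequality in (2) gives:
$$E(T\mid p,S)\ge\sum_{j=0}^{S-1}(1-p)^j\ge\frac{S}{1+Sp}\ge\frac{Q}{p+h}.$$
The middle step is an equality if $p=0$. If $p>0$, it holds because the sum equals $(1-(1-p)^S)/p$ and $(1-p)^S\le e^{-Sp}\le1/(1+Sp)$. The last step follows from $Q+QSp\le hS+Sp$.

By the union bound, $P(L\le S\mid p,S)\le Sp$. So for $p\le\lambda$, the second inequality in (2) and the bound $T\le n$ give:
$$E(T\mid p,S)\le\min(n,\,S+nS\lambda)=nQ.$$

It remains to average both estimates over $S$, which is independent of $p$. □

## 4 Known time horizon

### 4.1 Lower bound

We first give a bound for a fixed horizon, again for any distribution of the parameters.

**Proposition 1** *Let $n\ge1$ and $\lambda>0$ satisfy:*
$$nE\big((\lambda-p_1)^+\big)\le E\left(\frac{(p_1-\lambda)^+}{p_1+\lambda+\frac1n}\right).\tag{3}$$
*Then $E(R_n)\ge n\lambda$ for any algorithm.*

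*Proof.* Condition on $p_k$, and apply the first bound of Lemma 1 when $p_k>\lambda$ and the second when $p_k\le\lambda$:
$$E\big((p_k-\lambda)T_k\big)\ge q_k\left[E\left(\frac{(p_k-\lambda)^+}{p_k+h}\right)-nE\big((\lambda-p_k)^+\big)\right]\ge0.$$
Every term of the series in (1) is therefore non-negative. □

**Theorem 1** (Bonald and Proutière [3]) *Assume that $F(u)\sim\alpha(1-u)^\beta$ as $u\to1^-$, for some $\alpha,\beta>0$. Then every algorithm, even one that knows the horizon $n$, satisfies:*
$$\liminf_{n\to+\infty}\frac{E(R_n)}{n^{\frac{\beta}{\beta+1}}}\ge\left(\frac{\beta+1}{\alpha}\right)^{\frac1{\beta+1}}.$$

*Proof.* Fix $0<c<\left(\frac{\beta+1}{\alpha}\right)^{\frac1{\beta+1}}$ and let $\lambda=cn^{-\frac1{\beta+1}}$. As $n\to+\infty$, the left-hand side of (3) satisfies:
$$nE\big((\lambda-p_1)^+\big)=n\int_0^\lambda F(1-x)\,dx\longrightarrow\frac{\alpha c^{\beta+1}}{\beta+1}<1.$$
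The ratio on the right-hand side of (3) lies in $[0,1]$ and tends to 1 whenever $p_1>0$. Since $P(p_1=0)=\lim_{u\to1^-}F(u)=0$, its expectation tends to 1 by dominated convergence.

Hence (3) holds for all sufficiently large $n$, and Proposition 1 gives $E(R_n)\ge n\lambda=cn^{\frac\beta{\beta+1}}$. Letting $c$ increase to $\left(\frac{\beta+1}{\alpha}\right)^{\frac1{\beta+1}}$ completes the proof. □

### 4.2 Extensions

Proposition 1 has two further consequences, which are not needed for Theorem 1. The first removes the assumption of a power-law tail.

**Corollary 1** *Assume that the support of $\theta_1$ contains 1 and that $P(\theta_1=1)=0$. Let $\lambda_n$ be the solution of $nE((\lambda_n-p_1)^+)=1$. Then, for any algorithm,*
$$\liminf_{n\to+\infty}\frac{E(R_n)}{n\lambda_n}\ge1.$$

*Proof.* The function $\lambda\mapsto E((\lambda-p_1)^+)=\int_0^\lambda P(p_1<x)\,dx$ is continuous, strictly increasing and unbounded on $[0,+\infty)$, and vanishes at 0. So $\lambda_n$ is well defined and tends to 0.

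Take $\lambda=c\lambda_n$ with $c\in(0,1)$. Since $(c\lambda_n-p_1)^+\le c(\lambda_n-p_1)^+$, the left-hand side of (3) is at most $c$, while the right-hand side tends to 1 as above. Thus $E(R_n)\ge cn\lambda_n$ for sufficiently large $n$, and we let $c$ tend to 1. □

The second gives an explicit error term for the uniform distribution.

**Corollary 2** *If $\theta_1$ is uniform on $[0,1]$ and $n\ge16$, then, for any algorithm,*
$$E(R_n)\ge\sqrt{2n}-3\ln n.$$

*Proof.* Let $\delta=2\ln n/\sqrt n$. It suffices to prove that $E(R_n)\ge(1-\delta)\sqrt{2n}$, and we may assume that $\delta<1$. Take $\lambda=(1-\delta)\sqrt{2/n}$. The left-hand side of (3) is then $n\lambda^2/2=(1-\delta)^2\le1-\delta$.

Let $a=4/\sqrt n$, so that $2\lambda+\frac1n\le a\le1$. The ratio in (3) is at least $1-\min(1,a/p_1)$, and
$$\int_0^1\min(1,a/x)\,dx=a(1-\ln a)=\frac4{\sqrt n}\left(1-\ln4+\frac{\ln n}2\right)\le\delta.$$
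So (3) holds, and the result follows from Proposition 1. □

## 5 Conclusion

The sharp lower bound for Bernoulli rewards and a known horizon follows from the decomposition (1) and the pathwise inequalities (2). The distribution of the parameters enters only through condition (3). The bounds also apply to algorithms that do not know the horizon, but we do not address the larger constant conjectured for that case in [3].
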